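\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Latent Dimension Theorem for Janossy Pooling of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Neural networks for unordered data encode parts of their input, sum the encodings, and decode the sum. Deep Sets encodes single elements, and Janossy pooling of order $k$ encodes $k$-tuples. On sets of $n$ real numbers, Deep Sets is a universal approximator exactly when the sum has at least $n$ coordinates. The corresponding number for $1<k<n$ has remained open: for fixed $k$, the known bounds were of order $n^{1/k}$ from below and $n$ from above. We determine it up to a constant factor. For sets of $n$ points in any fixed dimension, and uniformly over all orders $1\le k\le n$, the least latent dimension that gives universal approximation is $\Theta(n/k)$. For scalar elements it lies between $n/(2k)$ and $15n/(k+1)+5$. For fixed $k$, we also obtain the order $\Theta(nd)$ for points in $\R^d$ whenever $d$ is at most polynomial in $n$. The lower bound stores an address in the multiplicity of a repeated element. The upper bound builds a target-dependent encoder by a correction procedure whose errors do not accumulate. We close with consequences for pairwise models, unnormalized attention, and vector-valued targets.
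\end{abstract}

\section{Introduction}
Point clouds, molecules and collections of objects have no preferred ordering, and networks that process them are usually made permutation invariant by pooling. Deep Sets \cite{zaheer2017} and PointNet \cite{qi2017} pool features of single elements. Relation networks \cite{santoro2017} and attention-based models \cite{lee2019} let pairs of elements interact first. Janossy pooling \cite{murphy2019} extends sum pooling to a hierarchy indexed by the number $k$ of elements that the encoder sees at once. At every level, all information about the input passes through one pooled vector, whose length is called the latent dimension.

How large this vector must be is well understood only at the two ends of the hierarchy. Write $M(d,n,k)$ for the least latent dimension that allows uniform approximation of all continuous invariant functions of $n$ points in $[0,1]^d$. Trivially $M(d,n,n)=1$. Wagstaff et al.\ \cite{wagstaff2019,wagstaff2022} proved that $M(1,n,1)=n$ and raised the question for higher orders. The invariant embeddings of Dym and Gortler \cite{dym2025} give $M(d,n,k)\le 2nd+1$. Syed, Nambiar and Siegel \cite{syed2026} recently proved $M(d,n,1)\ge d(n-1)$ and obtained the first nontrivial lower bound for $k>1$, namely $M(d,n,k)\ge c_k(d(n-k))^{1/k}$. They left matching bounds as an open problem. They also observed that all known constructions for $k<n$ use an encoder that is independent of the target, and that such an encoder needs at least $nd$ coordinates.

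In this paper we prove that
\[
\frac{n}{2k}\le M(d,n,k)\le\frac{15nd}{k+1}+5 .
\]
This settles the dependence on set size and pooling order, up to a constant factor, in every fixed dimension. Section~II collects the facts from topology and measure theory that we need. Section~III describes Janossy pooling and a class of functions that it can compute. Section~IV develops the correction procedure behind the upper bound. Section~V states and proves the main theorem, including a lower bound that grows linearly with $d$. Section~VI treats examples, implications and limits, and Section~VII concludes.

\section{Mathematical Foundations}
The proofs use compactness, the Borsuk--Ulam theorem, and some elementary geometry of the integer lattice. Throughout, $|\cdot|$ is the Euclidean norm and ``smooth'' means $C^\infty$.

\subsection{Collisions and Continuous Decoders}
An encoder supports an accurate decoder as soon as inputs with equal encodings have nearly equal targets.

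\begin{lemma}\label{lem:decode}
Let $X$ be a compact metric space, and let $\Phi:X\to\R^M$ and $f:X\to\R$ be continuous. Suppose that $\Phi(x)=\Phi(x')$ implies $|f(x)-f(x')|<\epsilon$. Then $|f-\rho\circ\Phi|<\epsilon$ on $X$ for some continuous $\rho:\R^M\to\R$.
\end{lemma}

\begin{proof}
The pairs with $|f(x)-f(x')|\ge\epsilon$ form a compact set, so $|\Phi(x)-\Phi(x')|\ge\eta$ on this set for some $\eta>0$. Choose finitely many $x_j\in X$ such that the open balls of radius $\eta$ around the $\Phi(x_j)$ cover $\Phi(X)$. Put $w_j(z)=\max\{0,\eta-|z-\Phi(x_j)|\}$, and let $c>0$ be the minimum of $\sum_jw_j$ on $\Phi(X)$. Define
\[
\rho=\frac{\sum_j f(x_j)\,w_j}{\max\{c,\sum_jw_j\}} .
\]
Then $\rho(\Phi(x))$ is an average of numbers that differ from $f(x)$ by less than $\epsilon$.
\end{proof}

\subsection{Topology and Measure}
We use the Borsuk--Ulam theorem \cite{matousek2003} in the following form. If $N'<N$, then every continuous odd map from $\{z\in\R^N:\|z\|_\infty=1\}$ to $\R^{N'}$ has a zero.

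For an integer $s\ge0$, call a subset of $\R^D$ \emph{$s$-thin} if it is a finite union of Lipschitz images of $[0,1]^s$. Such a set is compact. Its image under a smooth map $\R^D\to\R^{s+1}$ is again $s$-thin, and therefore has Lebesgue measure zero in $\R^{s+1}$.

\subsection{Lattice Cosets and Periodic Coefficients}
Fix positive integers $n$ and $D$. Define
\begin{gather*}
Q=\left(-\tfrac12,n+\tfrac12\right)^D,\qquad
\cE=\{-n,\dots,n\}^D\setminus\{0\},\\
\sigma(u)=\sum_{j=1}^D(n+1)^{j-1}u_j .
\end{gather*}
A \emph{coset} is a set $u+\Z^D$, and two points in the same coset are \emph{congruent}. Distinct congruent points of $Q$ differ by an element of $\cE$. For $e\in\cE$ the integer $\sigma(e)$ is nonzero, since the first nonzero entry of $e$ is not divisible by $n+1$. Hence
\begin{equation}\label{eq:sep}
|\sigma(u)-\sigma(v)|\ge1
\end{equation}
for all distinct congruent $u,v\in Q$.

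The \emph{load} of $B\subset Q$, written $\load(B)$, is the largest number of points of $B$ in one coset. The load of a union is at most the sum of the loads.

\begin{lemma}\label{lem:nbhd}
A compact set $B\subset Q$ of load at most $\ell$ has an open neighborhood whose closure lies in $Q$ and has load at most $\ell$.
\end{lemma}

\begin{proof}
Otherwise, for all large $j$ there are $\ell+1$ distinct congruent points of $Q$ within distance $1/j$ of $B$. Along a subsequence, their differences are constant elements of $\cE$ and the points converge. The limits are $\ell+1$ distinct congruent points of $B$, a contradiction.
\end{proof}

Finally, $\cP_\ell$ denotes the vector space of functions
\begin{equation}
P(u)=\sum_{j=0}^{\ell}c_j(u)\,\sigma(u)^j,
\end{equation}
where each $c_j:\R^D\to\R$ is smooth and $\Z^D$-periodic. On each coset, $P$ is a polynomial of degree at most $\ell$ in $\sigma$.

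\section{Janossy Pooling Mechanisms}
Let $X=([0,1]^d)^n$, with elements $x=(x_1,\dots,x_n)$. Denote by $\cJ_k$ the vector space of functions
\begin{equation}\label{eq:janossy}
x\mapsto\sum_{i_1,\dots,i_k=1}^n\phi(x_{i_1},\dots,x_{i_k}),
\end{equation}
where $\phi$ is continuous and real valued. The space $\cJ_0$ consists of the constants. A Janossy model of order $k$ and latent dimension $M$ is a function $\rho\circ\Phi$, where the encoder $\Phi:X\to\R^M$ has all its coordinates in $\cJ_k$ and the decoder $\rho:\R^M\to\R$ is continuous. We record three elementary properties.
\begin{itemize}
\item Adding unused arguments shows that $\cJ_j\subset\cJ_k$ for $j\le k$. A product of functions in $\cJ_j$ and $\cJ_l$ lies in $\cJ_{j+l}$.
\item The space $\cJ_k$ is preserved when one continuous map $[0,1]^d\to[0,1]^d$ is applied to every input element.
\item The sum in \eqref{eq:janossy} restricted to distinct indices also lies in $\cJ_k$. Indeed, grouping tuples by their pattern of equal indices shows that the two sums differ by sums over shorter tuples of distinct indices, and induction applies. For $k\le n$, shorter tuples can be padded with unused distinct indices, so the two conventions define the same models.
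\end{itemize}

We will describe an input by a soft histogram. Given a positive integer $m$, let $\Lambda=\{0,1/m,\dots,1\}^d$ and $D=|\Lambda|$, and identify $\R^\Lambda$ with $\R^D$. For $y\in[0,1]^d$ and $\lambda\in\Lambda$, put
\[
h_\lambda(y)=\prod_{a=1}^d\max\{0,1-m|y_a-\lambda_a|\}.
\]
The entries of $h(y)=(h_\lambda(y))_\lambda$ sum to one, and $h(y)\in\Z^D$ when $y\in\Lambda$. The histogram of $x$ is
\begin{equation}
H(x)=\sum_{i=1}^nh(x_i)\in[0,n]^D\subset Q .
\end{equation}

\begin{lemma}\label{lem:hist}
Let $f:X\to\R$ be continuous and permutation invariant, and let $\epsilon>0$. For all sufficiently large $m$ there is a smooth $w:\R^D\to\R$ with $|f-w\circ H|<\epsilon$ on $X$.
\end{lemma}

\begin{proof}
Suppose $H(x)=H(x')=u$. The $n\times n$ matrix with entries
\[
\sum_{\lambda:\,u_\lambda>0}h_\lambda(x_i)h_\lambda(x'_j)/u_\lambda
\]
is doubly stochastic, and so is a convex combination of permutation matrices by Birkhoff's theorem. Thus its entries $(i,\pi(i))$ are all positive for some permutation $\pi$. This forces $\|x_i-x'_{\pi(i)}\|_\infty<2/m$ for every $i$. For large $m$, invariance and uniform continuity give $|f(x)-f(x')|<\epsilon$. Lemma~\ref{lem:decode} supplies a continuous $w$, which we replace by a sufficiently close polynomial approximation on $[0,n]^D$.
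\end{proof}

Let $E_s\subset X$ be the set of inputs for which at most $s$ of the $nd$ scalar coordinates lie outside $\{0,1/m,\dots,1\}$. It is a finite union of cubes of dimension at most $s$. Since $H$ is Lipschitz, $H(E_s)$ is $s$-thin. On $E_s$, periodic functions of the histogram can be computed at low order, because they ignore the elements that lie on the grid.

\begin{lemma}\label{lem:realize}
For every $P\in\cP_\ell$, some function in $\cJ_{s+\ell}$ agrees with $P\circ H$ on $E_s$.
\end{lemma}

\begin{proof}
Let $c$ be continuous and $\Z^D$-periodic. For $I\subset\{1,\dots,n\}$, define
\[
c_I(x)=\sum_{J\subset I}(-1)^{|I|-|J|}\,c\Big(\sum_{j\in J}h(x_j)\Big).
\]
Inclusion--exclusion gives $c(H(x))=\sum_Ic_I(x)$. If $x_i\in\Lambda$ for some $i\in I$, then the terms for $J$ and $J\cup\{i\}$ cancel by periodicity, and $c_I(x)=0$. An input in $E_s$ has at most $s$ elements outside $\Lambda$. Therefore $c\circ H=\sum_{|I|\le s}c_I$ on $E_s$.

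Each $c_I$ applies a symmetric continuous function, depending only on $|I|$, to $(x_i)_{i\in I}$. Hence $\sum_{|I|\le s}c_I\in\cJ_s$. Since $\sigma\circ H\in\cJ_1$, the claim follows by taking products and sums.
\end{proof}

\section{Interpolation and Iterative Correction}
Fix an $s$-thin set $U\subset Q$. We show that $\sigma$ and three functions from $\cP_{2s}$ suffice to determine a given target on $U$ approximately. A coset may contain a very large number of points of $U$, while a member of $\cP_{2s}$ can be prescribed at only $2s+1$ of them. We begin with what direct interpolation provides.

\begin{lemma}\label{lem:interp}
Let $B\subset Q$ be compact.

(a) If $\load(B)\le\ell+1$, there are a linear map $L:C^\infty(\R^D)\to\cP_\ell$ and a constant $C$ such that, for every $w$:
\begin{itemize}
\item $Lw=w$ on $B$;
\item $\sup_Q|Lw|\le C\sup_Q|w|$;
\item if $w$ vanishes on a coset, then so does $Lw$.
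\end{itemize}

(b) If $\load(B)\le\ell$, some $F\in\cP_\ell$ vanishes on $B$ and satisfies $\load(\{u\in Q:F(u)=0\})\le\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:nbhd}, there is a smooth $\chi:\R^D\to[0,1]$ that equals $1$ on $B$ and whose support is a compact subset of $Q$ with the same load as $B$.

(a) For an indeterminate $Y$, put
\[
K(v,Y)=\chi(v)\prod_{e\in\cE}\Big(1-\chi(v+e)\,\frac{Y-\sigma(v)}{\sigma(e)}\Big).
\]
If $\chi(v)\ne0$, at most $\ell$ of the numbers $\chi(v+e)$ are nonzero. Thus $K$ has degree at most $\ell$ in $Y$, and its coefficients are smooth functions of $v$ with compact support in $Q$. Define
\[
(Lw)(u)=\sum_{v\in u+\Z^D}w(v)\,K(v,\sigma(u)).
\]
Summing the coefficients over a coset produces smooth periodic functions, so $Lw\in\cP_\ell$. The second and third properties are immediate from the formula.

For the first property, let $u\in B$. Then $K(u,\sigma(u))=1$. If $v\ne u$ is congruent to $u$ and $\chi(v)\ne0$, then $e=u-v\in\cE$, and the corresponding factor of $K(v,\sigma(u))$ is $1-\chi(u)=0$.

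(b) Let $F(u)$ be the value at $Y=\sigma(u)$ of
\[
\prod_{v\in u+\Z^D}\big(1-\chi(v)+\chi(v)(Y-\sigma(v))\big).
\]
Every factor is a nonzero polynomial in $Y$ of degree at most one, and all but at most $\ell$ factors equal $1$. The coefficients of the product are smooth and periodic in $u$, so $F\in\cP_\ell$. For $u\in B$, the factor with $v=u$ vanishes. On each coset the product has at most $\ell$ roots, and by \eqref{eq:sep} each root accounts for at most one point of $Q$.
\end{proof}

Fix $\gamma>0$. We say that a function $\Psi$ \emph{resolves} a set $A\subset U$ if any $u,u'\in A$ with $\sigma(u)=\sigma(u')$ and $\Psi(u)=\Psi(u')$ satisfy $|u-u'|<\gamma$.

The next lemma is the central step. Given a resolved set $A$ and an exceptional set $B$, we cut $B$ into small pieces and make $\Psi$ constant on each piece. Two kinds of points remain exceptional: those near a cut, and those in $A$ that now collide with a piece. Each kind has load at most $s$, regardless of how many corrections were made before.

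\begin{lemma}[Correction step]\label{lem:correct}
Let $A,B\subset U$ be compact. Suppose that $\Psi\in\cP_{2s}$ resolves $A$ and that $\load(B)\le2s+1$. Then there are $\Psi'\in\cP_{2s}$ and compact sets $A',B'\subset U$ such that $\Psi'$ resolves $A'$,
\[
A\cup B\subset A'\cup B',\qquad\text{and}\qquad\load(B')\le2s .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: choice of scale.} The pairs $(u,u')\in A^2$ with $\sigma(u)=\sigma(u')$ and $|u-u'|\ge\gamma$ form a compact set on which $\Psi(u)\ne\Psi(u')$. Hence there is $\eta>0$ such that every function differing from $\Psi$ by less than $\eta$ on $A$ also resolves $A$.

Take $L$ and $C$ from Lemma~\ref{lem:interp}(a), for the set $B$ and $\ell=2s$. Let $C_\Psi$ and $C_\sigma$ be Lipschitz constants of $\Psi$ and $\sigma$ on $Q$. Choose $\delta>0$ so that
\begin{equation}\label{eq:delta}
\delta<\gamma,\qquad C_\sigma\delta<1,\qquad C(1+C_\Psi)\delta<\eta .
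\end{equation}

\emph{Step 2: cutting $B$.} Choose linearly independent linear forms $\xi_1,\dots,\xi_D$ on $\R^D$, none of which vanishes at any point of the finite set $\cE$. For each $a$, choose finitely many levels $\theta_{a,j}$. We require that the hyperplanes $\{\xi_a=\theta_{a,j}\}$ divide space into open cells, and that every cell meeting $Q$ has diameter less than $\delta$. This holds for a nonempty open set of choices of the levels. Let $W$ be the compact set of points of $U$ that lie on one of the hyperplanes.

We claim that $\load(W)\le s$ for almost every choice. Suppose $W$ contains $s+1$ distinct congruent points $u+e_0,\dots,u+e_s$, where $u\in U$, $e_0=0$ and $e_1,\dots,e_s\in\cE$. Then
\[
\theta_{a_i,j_i}=\xi_{a_i}(u+e_i),\qquad 0\le i\le s,
\]
for some index pairs $(a_i,j_i)$. These pairs are distinct, because no $\xi_a$ vanishes at a point of $\cE$. So $s+1$ different levels form a vector in the image of $U$ under a fixed affine map to $\R^{s+1}$, and this image has measure zero. There are finitely many choices of the indices and the $e_i$, which proves the claim.

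Fix such levels. By Lemma~\ref{lem:nbhd}, choose an open set $V\supset W$ with $\load(\overline V)\le s$. The compact set $B\setminus V$ avoids all the hyperplanes. Its nonempty intersections with the cells are therefore disjoint compact sets $B_1,\dots,B_J$, which we call pieces.

\emph{Step 3: flattening the pieces.} Choose smooth functions $\beta_j:\R^D\to[0,1]$ such that $\beta_j=1$ on $B_j$ and $\supp\beta_j$ lies both in $Q$ and in the cell of $B_j$. The supports are disjoint and have diameter less than $\delta$. For $z\in\R^J$, define
\begin{equation}\label{eq:psiz}
\Psi_z=\Psi+L\Big(\sum_{j=1}^J\beta_j\cdot(z_j-\Psi)\Big)\in\cP_{2s}.
\end{equation}
Then $\Psi_z=z_j$ on $B_j$.

Pick $v_j\in B_j$, and restrict $z$ to the open box defined by $|z_j-\Psi(v_j)|<\delta$ for all $j$. The argument of $L$ in \eqref{eq:psiz} is then bounded by $(1+C_\Psi)\delta$. By \eqref{eq:delta}, $\Psi_z$ resolves $A$.

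\emph{Step 4: counting new collisions.} Let $R_j$ be the set of $u\in A$ for which some $u'\in B_j$ has $\sigma(u')=\sigma(u)$ and $|u-u'|\ge\gamma$. This set is compact and does not depend on $z$. It has two properties.

(i) The set $R_j$ contains at most one point of each coset. Indeed, the values of $\sigma$ on $R_j$ differ by at most $C_\sigma\delta<1$, and \eqref{eq:sep} applies.

(ii) If $u\in R_j$, then $\beta_j$ vanishes on the entire coset of $u$. To see this, let $u'\in B_j$ be as in the definition of $R_j$, and suppose that $v\in\supp\beta_j$ is congruent to $u$. Then $|v-u'|<\delta$, so
\[
|\sigma(v)-\sigma(u)|=|\sigma(v)-\sigma(u')|<1 .
\]
By \eqref{eq:sep} we have $v=u$. This contradicts $|u-u'|\ge\gamma$.

Now consider the compact set
\[
O_z=\bigcup_{j=1}^J\{u\in R_j:\Psi_z(u)=z_j\}.
\]
We claim that $\load(O_z)\le s$ for almost every $z$. Suppose $O_z$ contains distinct congruent points $u+e_0,\dots,u+e_s$, with $e_0=0$. Let $j_0,\dots,j_s$ be indices that place them in $O_z$. By (i) these indices are distinct. Let $z^\circ$ be $z$ with the coordinates $j_0,\dots,j_s$ replaced by zero. The difference
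\[
\Psi_z-\Psi_{z^\circ}=\sum_{i=0}^sz_{j_i}L\beta_{j_i}
\]
vanishes on the coset of $u$, by (ii) and Lemma~\ref{lem:interp}(a). Consequently
\begin{equation}\label{eq:bad}
z_{j_i}=\Psi_{z^\circ}(u+e_i),\qquad 0\le i\le s .
\end{equation}

Fix the $j_i$ and the $e_i$. The set of $z$ satisfying \eqref{eq:bad} for some $u\in U$ is closed. For each value of $z^\circ$, its section in the remaining $s+1$ coordinates is the image of $U$ under a smooth map, and so has measure zero. By Fubini's theorem the set itself has measure zero. A finite union over the $j_i$ and $e_i$ proves the claim.

\emph{Step 5: the new sets.} Choose $z$ in the box of Step~3, with pairwise distinct coordinates and with $\load(O_z)\le s$. Choose an open set $V'\supset O_z$ with $\load(\overline{V'})\le s$. Put $\Psi'=\Psi_z$ and
\[
A'=(A\setminus V')\cup\bigcup_jB_j,\qquad
B'=U\cap(\overline V\cup\overline{V'}).
\]
These sets are compact, they cover $A\cup B$, and $\load(B')\le2s$.

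It remains to check that $\Psi'$ resolves $A'$. Let $u,u'\in A'$ have the same values of $\sigma$ and $\Psi'$. If both lie in $A$, then $|u-u'|<\gamma$ by Step~3. If both lie in pieces, they lie in the same piece because the $z_j$ are distinct, and so $|u-u'|<\delta<\gamma$. Otherwise we may assume $u\in A\setminus V'$ and $u'\in B_j$. Then $\Psi'(u)=z_j$, and $|u-u'|\ge\gamma$ would put $u$ in $O_z\subset V'$. Thus $|u-u'|<\gamma$ in every case.
\end{proof}

Each correction frees one unit of load, which we use to take in another part of $U$.

\begin{proposition}\label{prop:four}
Let $w:\R^D\to\R$ be smooth and let $\epsilon>0$. There are $\Psi,F,G\in\cP_{2s}$ such that any $u,u'\in U$ with the same values of $\sigma$, $\Psi$, $F$ and $G$ satisfy $|w(u)-w(u')|<\epsilon$.
\end{proposition}

\begin{proof}
Choose $\gamma$ so that $|u-u'|<\gamma$ implies $|w(u)-w(u')|<\epsilon$ on $U$. Write $U$ as a finite union of compact sets $U_1,U_2,\dots$ of diameter less than $1$. Each has load at most $1$.

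Start with $\Psi=0$ and $A=B=\emptyset$. At stage $i$, apply Lemma~\ref{lem:correct} to $A$ and $B\cup U_i$, and replace $(\Psi,A,B)$ by the result. The lemma applies because $\load(B)\le2s$ at the start of every stage. After the last stage, $U=A\cup B$, the function $\Psi$ resolves $A$, and $\load(B)\le2s$.

Let $F\in\cP_{2s}$ be given by Lemma~\ref{lem:interp}(b) for $B$. The compact set $Z=\{u\in U:F(u)=0\}$ contains $B$ and has load at most $2s$. By Lemma~\ref{lem:interp}(a), some $G\in\cP_{2s}$ equals $w$ on $Z$.

Suppose the four functions agree at $u$ and $u'$. If $F(u)=0$, then both points lie in $Z$, and $w(u)=G(u)=G(u')=w(u')$. If $F(u)\ne0$, then both points lie in $A$, so $|u-u'|<\gamma$.
\end{proof}

\section{Latent Dimension Theorem for Janossy Pooling}
We can now bound the latent dimension from both sides. As in \cite{syed2026}, $M(d,n,k)$ is the least $M$ with the following property. For every continuous permutation-invariant $f:X\to\R$ and every $\epsilon>0$, some Janossy model of order $k$ and latent dimension $M$ satisfies $\sup_X|f-\rho\circ\Phi|<\epsilon$. Both the encoder and the decoder may depend on $f$ and $\epsilon$. Requiring $\phi$ and $\rho$ to be feed-forward networks gives the same number, since such networks approximate continuous functions uniformly on compact sets \cite{hornik1989}.

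\begin{theorem}[Latent Dimension of Janossy Pooling]\label{thm:main}
For all $d\ge1$ and $1\le k\le n$,
\begin{equation}\label{eq:main}
\frac{n}{2k}\;\le\;M(d,n,k)\;\le\;\frac{15nd}{k+1}+5 .
\end{equation}
If $t$ is a positive integer and $d\le n^{t-1}$, then also
\begin{equation}\label{eq:maind}
M(d,n,k)\ge\frac{nd}{t!\,(2k)^t}.
\end{equation}
If the latent dimension is below either lower bound, there is a continuous invariant target with values in $[-1,1]$ on which every model has uniform error at least $1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Put
\[
s=\lfloor k/3\rfloor,\qquad q=\Big\lfloor\frac{nd}{s+1}\Big\rfloor+1 .
\]
We construct an encoder with $5q$ coordinates. Since $s+1\ge(k+1)/3$, this gives the stated bound.

Fix $f$ and $\epsilon$. Choose $m$ so large that moving every scalar coordinate by at most $1/m$ changes $f$ by less than $\epsilon$, and that Lemma~\ref{lem:hist} gives a smooth $w$ with $|f-w\circ H|<\epsilon$. Apply Proposition~\ref{prop:four} to $w$ and $U=H(E_s)$. We have $\sigma\circ H\in\cJ_1$ and $3s\le k$. So by Lemma~\ref{lem:realize} there is a map $\Gamma:X\to\R^4$ with coordinates in $\cJ_k$ that equals $(\sigma,\Psi,F,G)\circ H$ on $E_s$. For $y,y'\in E_s$ it follows that
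\begin{equation}\label{eq:skeleton}
\Gamma(y)=\Gamma(y')\ \Longrightarrow\ |f(y)-f(y')|<3\epsilon .
\end{equation}

We next round a general input to $E_s$. In the interior of each interval $[j/m,(j+1)/m]$, choose $q$ disjoint closed subintervals of positive length. For $1\le b\le q$, let $T_b$ be the union of the $b$-th subintervals. Define a continuous map $r_b:[0,1]\to[0,1]$ as follows. On $[j/m,(j+1)/m]$ it equals $j/m$ to the left of the $b$-th subinterval, equals $(j+1)/m$ to the right of it, and is affine on it. Then $|r_b(y)-y|\le1/m$, and $r_b(y)$ is a grid value whenever $y\notin T_b$. We apply $r_b$ to inputs coordinate by coordinate.

The sets $T_b$ are disjoint and compact. Choose continuous functions $\tau_b:[0,1]\to[0,1]$ with disjoint supports and $\tau_b=1$ on $T_b$. Put
\[
\kappa_b(x)=\sum_{i=1}^n\sum_{a=1}^d\tau_b(x_{i,a}),
\]
so that $\kappa_b\in\cJ_1$. Call $b$ \emph{good} for $x$ if $\kappa_b(x)<s+1$. In that case at most $s$ coordinates of $x$ lie in $T_b$, so $r_b(x)\in E_s$. Since $\sum_b\kappa_b(x)\le nd$, at most $\lfloor nd/(s+1)\rfloor$ indices fail to be good. Every input therefore has a good index.

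Define the encoder by
\begin{equation}\label{eq:encoder}
\Phi(x)=\big(\kappa_b(x),\,\Gamma(r_b(x))\big)_{b=1}^q .
\end{equation}
Its $5q$ coordinates lie in $\cJ_k$. Suppose $\Phi(x)=\Phi(x')$, and let $b$ be good for $x$. Then $b$ is good for $x'$ as well, and \eqref{eq:skeleton} applies to $r_b(x)$ and $r_b(x')$. Adding the two rounding errors gives $|f(x)-f(x')|<5\epsilon$. Lemma~\ref{lem:decode} now provides a decoder with error less than $5\epsilon$.

\emph{Lower bounds.} Let $t\ge1$ be an integer, and put
\[
r=\lfloor n/2\rfloor,\qquad N=\min\Big\{\binom{r+t}{t},\,(n-r)d\Big\}.
\]
We construct a target that forces error at least $1$ whenever
\begin{equation}\label{eq:small}
M\binom{k-1+t}{t}<N .
\end{equation}

Choose $n-r$ disjoint closed cubes in $[0,1]^d$, and $t+1$ distinct points $a_0,\dots,a_t$ of $[0,1]^d$ outside them. Identify the product of the cubes affinely with $[-1,1]^{(n-r)d}$. After padding with zeros, each $z$ in
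\[
S=\{z\in\R^N:\|z\|_\infty=1\}
\]
specifies one point in each cube. Let $\nu=(\nu_0,\dots,\nu_t)$ be a vector of nonnegative integers with sum $r$. Write $x(z,\nu)$ for the input consisting of the $n-r$ points specified by $z$ and $\nu_l$ copies of each $a_l$.

There are $\binom{r+t}{t}$ such vectors $\nu$. Choose $N$ distinct ones, $\nu^1,\dots,\nu^N$, and set
\begin{equation}\label{eq:lookup}
f(x(z,\nu^j))=z_j,\qquad z\in S,\quad 1\le j\le N .
\end{equation}
Different pairs $(z,j)$ give different multisets. Hence \eqref{eq:lookup} defines a continuous invariant function on the compact set of all reorderings of these inputs. Extend it to a continuous function $X\to[-1,1]$ by Tietze's theorem, and average over permutations. The result is an invariant target that still satisfies \eqref{eq:lookup}.

Let $\Phi$ be any encoder of order $k$, with $\R^M$-valued kernel $\phi$. Write $\mu_z$ for the sum of unit point masses at the points specified by $z$. Then
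\[
\Phi(x(z,\nu))=\int\phi\;d\Big(\mu_z+\sum_{l=0}^t\nu_l\delta_{a_l}\Big)^{\otimes k}.
\]
Expand the tensor power. The terms with no factor $\mu_z$ do not depend on $z$, and every other term has degree at most $k-1$ in $\nu$. After the substitution $\nu_0=r-\nu_1-\dots-\nu_t$, the difference
\[
\Delta_z(\nu)=\Phi(x(z,\nu))-\Phi(x(-z,\nu))
\]
is therefore a polynomial of degree at most $k-1$ in $t$ variables. Its $\binom{k-1+t}{t}$ coefficients lie in $\R^M$ and are continuous odd functions of $z$.

Under \eqref{eq:small}, the Borsuk--Ulam theorem gives a point $z\in S$ at which all these coefficients vanish. Choose $j$ with $|z_j|=1$. The inputs $x(z,\nu^j)$ and $x(-z,\nu^j)$ have the same encoding, while their targets differ by $2$. Every decoder has error at least $1$ on one of them.

For $t=1$ we have $N\ge n/2$ and $\binom{k-1+t}{t}=k$, which gives the lower bound in \eqref{eq:main}. If $d\le n^{t-1}$, then
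\[
\binom{r+t}{t}\ge\frac{(n/2)^t}{t!}\ge\frac{nd}{2^t\,t!},
\qquad (n-r)d\ge\frac{nd}{2}.
\]
So $N\ge nd/(2^t\,t!)$. Together with $\binom{k-1+t}{t}\le k^t$, this gives \eqref{eq:maind}.
\end{proof}

\noindent\textbf{Discussion.} The closest earlier result is that of Syed, Nambiar and Siegel \cite{syed2026}, and our lower bound follows their scheme. They split the input into a moving block and a label block, use the order of the pooling to reduce the number of independent equations, and apply the Borsuk--Ulam theorem. The strategy of forcing a collision between two separated sets appears earlier in \cite{wagstaff2022}. Our change is the choice of labels. Theirs form a grid on $k$ input elements, and the number of equations per latent coordinate grows with the number of labels. Ours are multiplicities, for which $k$ equations per coordinate control about $n/2$ labels.

In the upper bound, staircase functions with disjoint transition zones and distinct constant values on small cells come from the superposition theorems of Kolmogorov \cite{kolmogorov1957} and Ostrand \cite{ostrand1965}. Kahane \cite{kahane1975} obtains such functions by small perturbations. Controlling many linearly dependent quantities through successively finer changes also resembles the Venetian blind constructions of geometric measure theory \cite{falconer1986,chang2019}. The new ingredient is Lemma~\ref{lem:correct}. A Kolmogorov staircase stops identifying the input once a single coordinate enters its transition zone. Each block of five coordinates in \eqref{eq:encoder} still determines the target when $\lfloor k/3\rfloor$ input coordinates do so, and this is where the factor $k$ is saved.

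\section{Case Studies and Implications}
We illustrate the theorem on its hard target and on several architectures, and then describe what it leaves open.

\subsection{A Synthetic Lookup Task}
For $d=t=1$, the target \eqref{eq:lookup} is a table lookup. About half of the elements store the entries of a table. The others sit at one of two locations, and the number at the second location is the address of the entry to be returned. With fewer than $n/(2k)$ latent coordinates, no model of order $k$ has a smaller worst-case error on this task than the constant predictor $0$. The task uses repeated elements, but inputs with distinct elements are dense in $X$, so the supremum of the error over those inputs is the same.

As a numerical example, take $n=1000$ and $d=1$. For $k=2$, Theorem~1 of \cite{syed2026} requires $16$ latent coordinates, and Theorem~\ref{thm:main} requires $250$. For $k=99$, our construction uses $5q=150$ coordinates, while an encoder that is independent of the target needs $1000$.

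\subsection{Practical Architectures and Expressiveness}
Relation networks \cite{santoro2017} are Janossy models of order two. On scalar elements they need between $n/4$ and $n$ latent coordinates, so pairwise interactions save at most a factor of four over Deep Sets. More generally, in fixed dimension $d$, the latent dimension can be $o(n)$ exactly when $k\to\infty$. It can stay bounded exactly when $k$ is at least a constant fraction of $n$.

The lower bound also applies to unnormalized attention. Start from any continuous token embedding, and apply $\ell$ layers of the form
\[
g_i\leftarrow g_i+\sum_{\text{heads}}\ \sum_{j=1}^n\langle W^Qg_i,W^Kg_j\rangle\,W^Vg_j .
\]
Then project linearly to $\R^M$ and sum over the tokens. If $g_i$ is a sum over $a$ indices other than $i$, its update is a sum over at most $3a+1$ such indices. The pooled coordinates thus lie in $\cJ_k$ with $k=(3^\ell+1)/2$. Universality requires $M\ge n/(3^\ell+1)$, whatever the internal width, the number of heads and the decoder.

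Many applications predict several quantities from one pooled vector. Let $M_p(d,n,k)$ be the least universal latent dimension for targets with values in $\R^p$. Additional outputs have only an additive cost.

\begin{corollary}
For $1\le k\le n$ and $1\le p\le nd$,
\[
\max\Big\{\frac n{2k},\,p\Big\}\le M_p(d,n,k)\le\frac{15nd}{k+1}+5p .
\]
\end{corollary}

\begin{proof}
The bound $n/(2k)$ follows from Theorem~\ref{thm:main}. For the bound $p$, also noted in \cite{syed2026}, place all $n$ elements in disjoint cubes and parametrize $p$ of their coordinates by $z\in[-1,1]^p$. Take an invariant target equal to $z$ on these inputs. If $M<p$, the Borsuk--Ulam theorem gives a collision between $z$ and $-z$ with $\|z\|_\infty=1$.

For the upper bound, use $q=\lfloor nd/(s+1)\rfloor+p$ blocks in \eqref{eq:encoder}. Choose vectors $\alpha_1,\dots,\alpha_q\in\R^p$, any $p$ of which form a basis. On a common grid that is fine enough, build the map $\Gamma$ of block $b$ for the scalar target $\langle\alpha_b,f\rangle$. Every input has at least $p$ good indices. If $\Phi(x)=\Phi(x')$, each good index gives $|\langle\alpha_b,f(x)-f(x')\rangle|<5\epsilon$. Hence $|f(x)-f(x')|<C\epsilon$, where $C$ depends only on the $\alpha_b$. Apply Lemma~\ref{lem:decode} to each output coordinate.
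\end{proof}

\subsection{Limits and Considerations}
Theorem~\ref{thm:main} determines the order of growth and leaves the leading constant open. For $d=1$ the two sides of \eqref{eq:main} are within a factor of $40$. The upper bound falls below $n$ for large $n$ only when $k\ge15$, so we do not know whether pairwise pooling saves any coordinates.

The bounds match up to constants when $d$ is fixed, and also when $k$ is fixed and $d$ is at most a fixed power of $n$. They need not match when $d$ and $k$ both grow. For example, if $d\le n$ they place $M(d,n,k)$ between $\max\{n/(2k),nd/(8k^2)\}$ and $20nd/k$.

The upper bound concerns uniform approximation, and we make no claim about exact representation. Its encoder varies on many successively finer scales, and we give no bound on the network size or numerical precision needed to realize it. Softmax attention generally falls outside \eqref{eq:janossy} for small $k$, because its normalization involves all the elements, so the lower bound does not apply to it directly.

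\section{Conclusion}
We have shown that Janossy pooling of order $k$, on sets of $n$ points in a fixed dimension, needs $\Theta(n/k)$ latent coordinates for universal approximation. This answers the question of \cite{wagstaff2022,syed2026} for all set sizes and orders in every fixed dimension, up to a constant factor.

Both directions rest on the fact that a pooled feature is a polynomial of degree at most $k$ in the multiplicities of the input elements. This limits how many table lookups one coordinate can serve, and it also supplies the interpolation used in the correction step. The exact constant for pairwise pooling, the joint dependence on $d$ and $k$, and the effect of a Lipschitz constraint on the model remain open.

\end{document}
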